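# Subadditive and saturated jump facets of the diameter constrained spanning tree polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the polytope of spanning trees of diameter at most $D\ge4$ in a complete graph on $n$ nodes. Gouveia, Leitner and Ljubić obtained one facet from each circular partition of the nodes into $D+1+k$ sets, $1\le k\le D-2$. For these partitions we determine all facets with positive right-hand side whose coefficients are nonnegative, depend only on the number of sets an edge skips, and vanish when no set is skipped. They correspond to the vertices of a polytope of subadditive functions. There are at least $2^{k/6-1}$ such vertices, and the known facet is one of them. For $D\ge5$ we also decide which stretched-circular-jump inequalities define facets. We then replace the cycle by any connected graph in which every claw center has a twin, and characterize when the resulting covering inequality is a facet. For fixed $D$ this gives $2^{\Theta(n^2)}$ facets, where the earlier theorems give $2^{O(n)}$. Finally, these three families are shown to be implied by one formulation of polynomial size.

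**Keywords:** Integer programming, Bounded diameter trees, Facets, Subadditive functions

## 1 Introduction

Let $G=(V,E)$ be the complete graph with $n\ge3$ nodes and $m$ edges, and let $D$ be an integer. A spanning tree is *feasible* if none of its paths has more than $D$ edges. The diameter constrained minimum spanning tree problem (DMSTP) asks for a feasible tree of least total edge cost.

Strong bounds for the DMSTP come from the layered graph model of Gouveia, Simonetti and Uchoa [13]. In the space of edge variables, length bounds are expressed by the jump inequalities of Dahl [4]. For path polytopes these have been lifted and analyzed in [5, 14, 15].

The closest earlier work is that of Gouveia, Leitner and Ljubić [12], whose results we quote from the 2014 preprint. They arrange the nodes in a cycle of $D+1+k$ sets and charge $\min\{\ell,k\}$ for an edge that skips $\ell$ sets. Their main result is that the lower bound $k$ on the total charge defines a facet for $D\ge4$ and $1\le k\le D-2$. A variant with a cutset does so for $k\le D-3$ [12, Theorems 6, 8, 12 and 14]. They also introduce stretched-circular-jump inequalities, for which they prove no facet result. They ask for a compact formulation that implies their inequalities, and the circular-jump inequalities ($k=1$) in particular.

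**Scientific Contribution.** Our main result, Theorem 3, allows an arbitrary nonnegative charge $\varphi_\ell$ for skipping $\ell\ge1$ sets. It gives a necessary and sufficient facet condition on the whole range $1\le k\le D-2$. The charge used in [12] is one of a number of solutions that grows exponentially with $k$. The condition is the subadditive characterization of Gomory [10] and Aráoz [1, 2] for master group and knapsack polyhedra. What is new is that it governs the facets of the tree polytope exactly. We also obtain the following.

- Exact facet conditions hold for stretched-circular-jump inequalities when $D\ge5$, and for the cutset variants of both families (Theorems 5 and 9).
- The case $k=1$ extends from cycles to all connected graphs in which every claw center has a twin. This yields $2^{\Theta(n^2)}$ facets for fixed $D$ (Theorems 6 and 7).
- A compact formulation implies all of these inequalities other than the cutset variants. For fixed even $D\ge6$, its bound can exceed that of [13] by a factor $\Omega(n)$ (Theorems 10 and 11).

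Throughout, $D\ge4$, $R=\lfloor D/2\rfloor$ and $\omega=2R-1$. We write $x(M)=\sum_{e\in M}x_e$, and $E(P)$ for the edges with both ends in $P$. Let $\mathcal P$ be the convex hull of the incidence vectors of feasible trees.

A graph is *feasible* if it has a feasible spanning tree. Equivalently, it has a *center*: a node (for even $D$) or an edge (for odd $D$), viewed as a node set $Z$, such that every node is within distance $R$ of $Z$. The distance from $Z$ is called *depth*. Breadth-first search from a center gives a feasible tree with the same depths.

**Outline of the Article.** Section 2 treats the three families of jump inequalities, and Section 3 the cutset variants. Section 4 presents the compact formulation, and Section 5 lists open cases. The facet proofs are in the appendices. They rely on the following fact.

**Theorem 1** ([12, Theorem 2]). *$\dim\mathcal P=m-1$, so the affine hull of $\mathcal P$ is given by $x(E)=n-1$.*

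## 2 Generalized Jump Inequalities

### 2.1 Subadditive-Circular-Jump Inequalities

Let $(J_0,\dots,J_{p-1})$ be a partition of $V$ into $p\ge D+2$ nonempty sets, with indices taken modulo $p$. If the ends of an edge $e$ lie in sets at circular distance $d$, its *skip* is $\ell(e)=\max\{d-1,0\}$. Let $C_\ell$ be the set of edges with skip $\ell$. The largest skip is $L=\lfloor p/2\rfloor-1$.

Put $k=p-D-1$. For $\varphi_1,\dots,\varphi_L\ge0$ we consider

$$\sum_{\ell=1}^{L}\varphi_\ell\,x(C_\ell)\ge1.\tag{sJ}$$

Let $\Phi_k$ be the polytope of vectors $(\varphi_0,\dots,\varphi_k)$ satisfying

$$0=\varphi_0\le\varphi_1\le\dots\le\varphi_k=1,\qquad \varphi_{i+j}\le\varphi_i+\varphi_j\ \ (i+j\le k),\qquad \varphi_i+\varphi_{k-i}=1.$$

Its members are always extended by $\varphi_\ell=1$ for $\ell>k$. They satisfy $\varphi_\ell\ge1/k$ for $\ell\ge1$. We call $\varphi$ *extreme* if it is a vertex of $\Phi_k$, extended in this way.

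**Theorem 2.** *For every $k\ge1$ and $\varphi\in\Phi_k$, inequality* (sJ) *is valid for $\mathcal P$.*

*Proof.* Let $T$ be a feasible tree. Since $T$ has no cycle, we can give each node of $J_i$ an integer label congruent to $i$ modulo $p$, so that the labels at the ends of each $e\in T$ differ by at most $\ell(e)+1$. At least $p$ different labels occur, so two of them differ by at least $D+k$. The path between the corresponding nodes has at most $D$ edges, and hence its skips add up to at least $k$. By monotonicity and subadditivity, its coefficients add up to at least $\varphi_k=1$. □

**Theorem 3.** *Let $1\le k\le D-2$ and $\varphi\ge0$. Inequality* (sJ) *defines a facet of $\mathcal P$ if and only if $\varphi$ is extreme.*

*Proof.* See Appendix 2. □

The next result gives explicit vertices. Its construction uses the two-slope idea of Gomory and Johnson [11].

**Theorem 4.** *Let $\eta\in\{0,1\}^k$ be a palindrome whose first $\lceil k/3\rceil$ entries are $1$. Then*

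$$\varphi_i=\frac{\eta_1+\dots+\eta_i}{\eta_1+\dots+\eta_k}$$

*defines a vertex of $\Phi_k$. Hence $\Phi_k$ has at least $2^{\lceil k/2\rceil-\lceil k/3\rceil}\ge2^{k/6-1}$ vertices.*

*Proof.* Monotonicity and $\varphi_i+\varphi_{k-i}=1$ are clear. Subadditivity is then equivalent to $\varphi_i+\varphi_j+\varphi_h\ge1$ for $i+j+h=k$. By symmetry we may assume $i\le k/3$, and then $\varphi_{i+j}-\varphi_j\le i\varphi_1=\varphi_i$.

For each $i\ge2$, one of the equations $\varphi_i=\varphi_{i-1}$ and $\varphi_i=\varphi_{i-1}+\varphi_1$ holds. Together with $\varphi_0=0$ and $\varphi_k=1$, these active constraints determine $\varphi$. □

The choice $\eta=(1,\dots,1)$ recovers [12, Theorems 6 and 8]. The first new case is $\eta=(1,0,1)$. It shows that for $D\ge5$ and $p=D+4$ the inequality

$$x(C_1)+x(C_2)+2\sum_{\ell\ge3}x(C_\ell)\ge2$$

defines a facet.

### 2.2 Stretched-Circular-Jump Inequalities

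Now let $p\ge D+2$ be arbitrary, and let $SJ=C_1\cup\dots\cup C_L$. The stretched-circular-jump inequality of [12] is

$$x(SJ)\ge q(p):=\begin{cases}\lfloor (p-3)/(D-1)\rfloor& D\text{ even},\\ \max\{1,\lfloor (p-5)/(D-2)\rfloor\}& D\text{ odd}.\end{cases}\tag{scJ}$$

Its validity is [12, Theorem 9] and also follows from Theorem 10 below. It is dominated unless $p$ is the least number of sets with its right-hand side [12, Theorem 10]. For $D\ge5$ this is the only obstruction.

**Theorem 5.** *Let $D\ge5$. Inequality* (scJ) *defines a facet of $\mathcal P$ if and only if $p=D+2$ or, for some integer $q\ge2$,*

$$p=q(D-1)+3\quad(D\text{ even}),\qquad p=q(D-2)+5\quad(D\text{ odd}).$$

*Proof.* See Appendix 3. □

### 2.3 Saturated-Jump Inequalities

We next drop the circular structure. Let $H$ be a spanning subgraph of $G$, and let $F=E\setminus E(H)$. The inequality

$$x(F)\ge1\tag{HJ}$$

is valid exactly when $H$ is not feasible. Call $H$ *saturated* if it is not feasible but $H+e$ is feasible for every $e\in F$. For even $D$, the connected saturated graphs are the radially maximal graphs of radius $R+1$; see [7].

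Two nodes are *twins* if they have the same closed neighborhood. A *claw center* is a node with three pairwise nonadjacent neighbors.

**Theorem 6.** *Let $H$ be connected, and suppose that every claw center of $H$ has a twin. Then* (HJ) *defines a facet of $\mathcal P$ if and only if $H$ is saturated.*

*Proof.* See Appendix 4. □

The circular-jump inequality is the case $p=D+2$ and $H=(V,C_0)$, a graph without claws. For fixed $D$, the facet theorems of [12] use partitions into a bounded number of sets, so they give $2^{O(n)}$ facets. Theorem 6 gives many more.

**Theorem 7.** *If $s=\lfloor n/(8(D-2))\rfloor\ge8$, then Theorem 6 yields at least $2^{s^2-1}$ distinct facets. In particular, for fixed $D\ge4$ the number of facets of the form* (HJ) *is $2^{\Theta(n^2)}$.*

*Proof.* See Appendix 4. □

## 3 Circular Jumps on Node Subsets

Let $(P,S)$ be a partition of $V$ with $S\ne\emptyset$, and let $\alpha x\ge\alpha_0$ be an inequality on $E(P)$. Following [12], its *cutset variant* is

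$$\sum_{e\in E(P)}\alpha_ex_e+x(E\setminus E(P))\ge\alpha_0+|S|.\tag{1}$$

Validity follows from a contraction argument, as in [12, Theorem 15].

**Theorem 8.** *If $\alpha x\ge\alpha_0$ holds for all feasible trees on $P$, and $\alpha_e\le1$ for all $e$, then* (1) *is valid for $\mathcal P$.*

*Proof.* Let $T$ be feasible, and let $T[P]$ have $t$ components. Then $T$ has $|S|+t-1$ edges outside $E(P)$. Contract $|S|$ of them so that each node of $S$ is merged into one node of $P$. The result is a feasible tree on $P$ consisting of $T[P]$ and $t-1$ further edges. Hence $\alpha(T[P])+t-1\ge\alpha_0$. □

**Theorem 9.** *Let $(J_0,\dots,J_{p-1})$ be a partition of $P$ into $p=D+1+k$ nonempty sets, $k\ge1$.*

*(a) For $k\le D-2$ and $\varphi\ge0$, the cutset variant of* (sJ) *defines a facet of $\mathcal P$ if and only if $\varphi$ is extreme and $k\le D-3$.*

*(b) For $D\ge5$, the cutset variant of* (scJ) *defines a facet of $\mathcal P$ if and only if $p$ is as in Theorem 5.*

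*Proof.* See Appendix 5. □

## 4 Comparison to Layered Graph Models

For even $D$, the model of [13] uses a root $r$ and copies $(i,h)$, $0\le h\le R$, of each node $i$. Its arcs lead from $r$ to each $(i,0)$, and from $(i,h-1)$ to $(j,h)$ for $i\ne j$. The linear relaxation LG puts nonnegative values on the arcs. Total value one leaves $r$, and total value one enters the copies of each node. Value at least one enters every set that avoids $r$ and contains all copies of some node.

In LG all centers share the same arcs. We give each center its own layered graph and combine these graphs by the disjunctive method of Balas [3].

Let $Z$ range over the nodes ($D$ even) or edges ($D$ odd) of $G$. The graph of $Z$ has nodes $(i,0)$ for $i\in Z$, and $(i,h)$ for $i\notin Z$ and $1\le h\le R$. Its arcs lead from $(i,h-1)$ to $(j,h)$ for $i\ne j$. A set $W$ of its nodes is *admissible* if it avoids layer $0$ and contains all copies of some node outside $Z$. With variables $\lambda_Z\ge0$ and arc variables $X^Z\ge0$, consider

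$$\sum_Z\lambda_Z=1,\qquad x=\sum_Zx^Z,\tag{2}$$

$$\sum_{h=1}^RX^Z(\delta^-(j,h))=\lambda_Z\qquad\text{for all }Z\text{ and }j\notin Z,\tag{3}$$

$$X^Z(\delta^-(W))\ge\lambda_Z\qquad\text{for all }Z\text{ and admissible }W.\tag{4}$$

Here $x^Z_e$ is the sum of $X^Z$ over the copies of $e$, plus $\lambda_Z$ if $e=Z$. Let $\mathcal Q$ be the projection onto $x$.

Orienting a feasible tree away from a center shows that $\mathcal P\subseteq\mathcal Q$. By the max-flow min-cut theorem, (4) can be replaced by one flow for each pair $(Z,j)$. The model then has $O(Dn^4)$ variables and constraints for even $D$, and $O(Dn^5)$ for odd $D$.

**Theorem 10.** *Every $x\in\mathcal Q$ satisfies*

*(a) inequality* (HJ) *for every graph $H$ that is not feasible;*

*(b) inequality* (sJ) *for all $k\ge1$ and $\varphi\in\Phi_k$;*

*(c) all inequalities* (scJ).

*Proof.* For each inequality $\alpha x\ge\alpha_0$ we fix $Z$ and prove $\alpha x^Z\ge\alpha_0\lambda_Z$. As in [13], we do so by combining cuts of a layered graph.

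(a) The claim is clear if $Z\in F$. Otherwise some node $t$ has $d_H(Z,t)>R$, and $W=\{(j,h):d_H(j,t)\le R-h\}$ is admissible. An arc from $(i,h-1)$ to $(j,h)$ that enters $W$ has $d_H(i,t)\ge d_H(j,t)+2$, so $ij\in F$. Now apply (4).

For (b) and (c), call an index $a$ *far* if $J_a$ has circular distance greater than $R$ from every set that meets $Z$. For such $a$, let $W_a$ consist of the copies $(j,h)$ for which the set containing $j$ has circular distance at most $R-h$ from $J_a$. This set is admissible.

Consider an arc from $(i,h-1)$ to $(j,h)$ with skip $\ell$. By symmetry let $i\in J_0$ and $j\in J_d$ with $0\le d\le p/2$, and put $s=R-h$. The arc enters $W_a$ only if, modulo $p$,

$$a\in[d-s,d+s]\setminus[-s-1,s+1].$$

These indices form an interval with at most $\min\{\ell,\omega\}$ elements.

(b) Let $\ell_0$ be the skip of $Z$ for odd $D$, and $\ell_0=0$ for even $D$. If $\ell_0\ge k$, the edge $Z$ alone contributes $\lambda_Z$. Otherwise the indices that are not far lie in an interval with $D+1+\ell_0$ elements. Number the remaining indices consecutively as $1,\dots,k-\ell_0$.

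Add the constraints (4) for the sets $W_a$ with weights $\varphi_a-\varphi_{a-1}$. Since $\omega<D+1$, the numbers $a$ for which a given arc enters $W_a$ are consecutive. So an arc with skip $\ell$ receives weight $\varphi_b-\varphi_{b'}$ with $0\le b-b'\le\ell$, which is at most $\varphi_\ell$. The right-hand sides add up to $(1-\varphi_{\ell_0})\lambda_Z$, and $Z$ contributes the remaining $\varphi_{\ell_0}\lambda_Z$.

(c) There are at least $p-2D$ far indices if $Z\in SJ$, and at least $p-D-1$ otherwise. List them in cyclic order, starting from a set that meets $Z$, and select the first and every $\omega$-th one after it. Selected indices have pairwise circular distance at least $\omega$. Hence an arc enters at most one selected set, and enters none unless its edge is in $SJ$. Adding the constraints (4) gives

$$x^Z(SJ)\ge\lambda_Z\Big(1+\max\Big\{0,\Big\lceil\frac{p-2D}{\omega}\Big\rceil\Big\}\Big)\qquad\text{or}\qquad x^Z(SJ)\ge\lambda_Z\Big\lceil\frac{p-D-1}{\omega}\Big\rceil,$$

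respectively. The first case occurs only for odd $D$, and its factor equals $q(p)$. The second factor equals $q(p)$ for even $D$, and $\lfloor(p-4)/(D-2)\rfloor\ge q(p)$ for odd $D$. □

Equations (2) and (3) give $x(E)=n-1$. By (a), the integer points of $\mathcal Q$ are therefore exactly the feasible trees. This answers the question of [12] for the circular-jump, generalized-circular-jump and stretched-circular-jump inequalities.

By [12, Theorem 19], circular jumps can improve the bound of LG by a factor approaching two. For $\mathcal Q$ the factor can be linear in $n$.

**Theorem 11.** *For every even $D\ge6$ and every $N\ge2$ there is an instance with $n=(3N+4)(R-2)$ nodes and costs in $\{0,1\}$ on which LG has value at most $1/N$, while the minimum over $\mathcal Q$ is at least $1$.*

*Proof.* First let $D=6$. The graph $H$ has the seven levels

$$\{y''\},\ \{y'\},\ \{y\},\ \{u_1,\dots,u_N\},\ \{v_1,\dots,v_N\},\ \{t_1,\dots,t_N\},\ \{z\}.$$

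Its edges are $y''y'$, $y'y$, $yu_i$, $u_iv_j$ for $i\ne j$, $v_jt_j$ and $t_jz$. These edges cost $0$ and all others cost $1$. A center would have to be some $u_i$, but $d_H(u_i,t_i)\ge4$. So the minimum over $\mathcal Q$ is at least $1$ by Theorem 10(a).

The graph $H-t_i$ has center $u_i$. Its breadth-first tree gives an arborescence $A_i$ from $r$ in the layered graph, which contains $(y,1)$ and has $(z,3)$ as a leaf. Delete this leaf from $A_1$, and add up all $A_i$ with weights $1/N$. Then put value $1/N$ on the arc from $(y,1)$ to $(z,2)$, and on the arc from $(z,2)$ to each $(t_i,3)$.

Value one leaves $r$, and value one enters the copies of each node. Each node is missed by at most one $A_i$, and in that case it is reached from $(y,1)$ by the added arcs. So a unit flow reaches the copies of every node, and all cut constraints hold. The cost is $1/N$.

For larger $D$, attach to every node of $H$ a pendant path with $R-3$ edges of cost $0$. The new graph is not feasible. Continue each arc into a copy of an old node along the pendant path of that node, with the same value. This gives a solution of LG with the same cost. □

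## 5 Conclusions

For partitions into $D+2,\dots,2D-1$ sets, the facets of the form (sJ) are exactly those given by extreme subadditive functions. Saturated graphs give many further facets without circular structure, and separating the layered graph by centers captures both families.

The following cases remain open: (i) the classification of the facets (sJ) for $p\ge2D$; (ii) the inequalities (scJ) for $D=4$; (iii) whether the twin hypothesis in Theorem 6 can be removed; (iv) a formulation of size polynomial in $n$ and $D$ that also implies the cutset variants.

## References

[1] J. Aráoz. *Polyhedral Neopolarities*. PhD thesis, University of Waterloo, 1974.

[2] J. Aráoz, L. Evans, R.E. Gomory, and E.L. Johnson. Cyclic group and knapsack facets. *Mathematical Programming*, 96:377–408, 2003.

[3] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

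[4] G. Dahl. Notes on polyhedra associated with hop-constrained paths. *Operations Research Letters*, 25, 1999.

[5] G. Dahl and L. Gouveia. On the directed hop-constrained shortest path problem. *Operations Research Letters*, 32:15–22, 2004.

[6] T. Gallai. Transitiv orientierbare Graphen. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18:25–66, 1967.

[7] F. Gliviak, M. Knor, and L. Šoltés. On radially maximal graphs. *Australasian Journal of Combinatorics*, 9:275–284, 1994.

[8] F. Göbel and H.J. Veldman. Even graphs. *Journal of Graph Theory*, 10:225–239, 1986.

[9] M.C. Golumbic. *Algorithmic Graph Theory and Perfect Graphs*. Academic Press, 1980.

[10] R.E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra and its Applications*, 2:451–558, 1969.

[11] R.E. Gomory and E.L. Johnson. Some continuous functions related to corner polyhedra, II. *Mathematical Programming*, 3:359–389, 1972.

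[12] L. Gouveia, M. Leitner, and I. Ljubić. A polyhedral study of the diameter constrained minimum spanning tree problem. Preprint, June 2014. Journal version: *Discrete Applied Mathematics*, 285:364–379, 2020.

[13] L. Gouveia, L. Simonetti, and E. Uchoa. Modeling hop-constrained and diameter-constrained minimum spanning tree problems as Steiner tree problems over layered graphs. *Mathematical Programming*, 128:123–148, 2011.

[14] W.F. Riedl. A complete characterization of jump inequalities for the hop-constrained shortest path problem. *Discrete Applied Mathematics*, 225, 2017.

[15] R. Stephan. Facets of the $(s,t)$-$p$-path polytope. arXiv:math/0606308, 2006.

## Appendix 1: Tools for the Facet Proofs

Let $\alpha x\ge\alpha_0$ be the valid inequality under study, with $\alpha\ge0$ and $\alpha_0>0$. Let $H$ be the graph of the edges with $\alpha_e=0$. In all our applications it has at least two edges.

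A feasible tree is *tight* if it satisfies the inequality with equality. By $\beta x=\beta_0$ we denote an arbitrary equation satisfied by all tight trees. By Theorem 1, the inequality defines a facet if and only if every such equation has the form

$$(\beta,\beta_0)=\mu(\alpha,\alpha_0)+\nu(\mathbf 1,n-1).\tag{5}$$

If $\beta$ vanishes on an edge of $H$, then $\nu=0$ in (5). This has two consequences.

- **(F1)** If all tight trees avoid some edge, the inequality does not define a facet.
- **(F2)** If it defines a facet, $\beta_0=\alpha_0$, and $\beta$ vanishes on an edge of $H$, then $\beta=\alpha$.

A set $Y\subseteq E\setminus E(H)$ is *tight* if $\alpha(Y)=\alpha_0$ and $H+Y$ is feasible. By validity, every feasible tree in $H+Y$ then contains $Y$ and is tight. In particular, $\beta(Y)=\beta_0$ if $\beta$ vanishes on $H$.

**Lemma 1.** *Let $Y$ be tight, and let $ab,bc\in E(H)$. If $(H+Y)-b$ has a center for which $a$ and $c$ have depth at most $R-1$, then $\beta_{ab}=\beta_{bc}$.*

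*Proof.* Adding either edge to a breadth-first tree of $(H+Y)-b$ gives a tight tree. □

Once $\beta$ is known to be constant on $H$, we subtract a multiple of $x(E)=n-1$ and assume that it vanishes there.

## Appendix 2: Facet Proofs for Subadditive-Circular-Jump Inequalities

Here $1\le k\le D-2$, which gives $k\le L\le D-2$. Put $\rho_j=\min\{j,D-j\}$, and $\kappa_j=\rho_{j-1}+\rho_j$ for $2\le j\le D-1$.

A *chain* is a sequence of nodes $w_1,\dots,w_{D-1}$ with $w_j\in J_{i_j}$, where the integers $i_j$ satisfy

$$i_j-i_{j-1}=\ell_j+1,\qquad 0\le\ell_j\le\min\{L,\kappa_j\},\qquad \sum_j\ell_j\ge k.$$

The edge $w_{j-1}w_j$ has skip $\ell_j$, and the nodes may be chosen freely within their sets. A *cover* is a finite multiset of integers from $[1,L]$ with sum at least $k$. It is *minimal* if no member can be deleted.

**Lemma 2.** *The graph formed by $C_0$ and the edges of a chain is feasible. Every minimal cover is the multiset of nonzero skips of some chain.*

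*Proof.* Take $Z=\{w_R\}$ for even $D$, and $Z=\{w_R,w_{R+1}\}$ for odd $D$. Then $w_j$ has depth at most $R-\rho_j$. Since $\rho_j\ge1$, all nodes of $J_i$ with $|i-i_j|\le\rho_j$ have depth at most $R$. These index intervals leave no gap, because $\ell_j\le\kappa_j$. Their union contains $[i_1-1,i_{D-1}+1]$, which has $D+1+\sum\ell_j\ge p$ elements. So $Z$ is a center.

In decreasing order, the $D-2$ numbers $\kappa_j$ are $D-1,D-1,D-3,D-3,\dots$ for even $D$, and $D-1,D-2,D-2,D-4,D-4,\dots$ for odd $D$. Thus the $i$-th largest is at least $D-i$.

Let $m_1\ge\dots\ge m_t$ be a minimal cover. Then $t\le k\le D-2$ and $m_1\le D-2$. For $i\ge2$, minimality gives $m_1+\dots+m_{i-1}\le k-1$, so $m_i\le m_{i-1}\le k+1-i<D-i$. Assign $m_i$ to the position with the $i$-th largest $\kappa_j$, and skip $0$ to the remaining positions. □

### Proof of Theorem 3

*Necessity.* Call a nonnegative vector $\psi$ *covering* if its values add up to at least $1$ on every cover. If (sJ) defines a facet, it is valid, so $\varphi$ is covering by Lemma 2. Choose a componentwise minimal covering vector $\psi\le\varphi$. The standard argument of [1, 10] shows that $\psi\in\Phi_k$, as follows.

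Since $k$ copies of any number form a cover, $\psi>0$. For $\ell\ge k$ the singleton $\{\ell\}$ is a cover, and minimality gives $\psi_\ell=1$. A cover remains a cover when $i$ is replaced by $i+1$, or when $i+j$ is replaced by $i$ and $j$. Minimality therefore makes $\psi$ monotone and subadditive.

For $0<i<k$, some minimal cover containing $i$ has value exactly $1$, since otherwise $\psi_i$ could be lowered. Its other members have sum at least $k-i$, and hence value at least $\psi_{k-i}$. So $\psi_i+\psi_{k-i}\le1$. Equality holds because $\{i,k-i\}$ is a cover.

Write $\psi$ as a convex combination of vertices of $\Phi_k$, and let $\psi'$ be a vertex with positive weight. By Theorem 2, every tree that is tight for $\varphi$ is tight for $\psi'$. Now (F2) gives $\varphi=\psi'$.

*Sufficiency.* Let $\varphi$ be extreme, so that $H=(V,C_0)$. We show in turn:

- Step 1: $\beta$ is constant on $H$.
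- Step 2: $\beta$ is constant on each $C_\ell$.
- Step 3: these constants are proportional to $\varphi$.

**Step 1.** Let $u\in J_0$, $v\in J_{k+1}$ and $R'=D-1-R$. Take $Z=\{u\}$ for even $D$, and $Z=\{u,v\}$ for odd $D$. In $H+uv$ the node $v$ has depth $R-R'$. The index intervals $[-R,R]$ and $[k+1-R',k+1+R']$ cover all residues, so $\{uv\}$ is tight. Since $k\le D-2$, both intervals contain $i=\min\{k,R\}$.

Let $a,b,c$ lie in three consecutive sets. Renumber so that $a\in J_{i-1}$, $b\in J_i$ and $c\in J_{i+1}$. Choose $u=a$ if $i=1$, and $v=c$ if $i=k$. Without using $b$, we reach $J_{-R},\dots,J_{i-1}$ and $J_i\setminus\{b\}$ from $u$ within $R$ steps. Likewise we reach $J_{i+1},\dots,J_{k+1+R'}$ from $v$ within $R'$ steps. Moreover, $a$ is within $i-1\le R-1$ steps of $u$, and $c$ is within $k-i\le R'-1$ steps of $v$. Lemma 1 gives $\beta_{ab}=\beta_{bc}$. Hence all edges between consecutive sets have the same coefficient.

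For distinct $b,b'$ in the same set, renumber so that this set is $J_0$, and take $u=b'$ and $a\in J_{-1}$. Deleting $b$ changes no depth, so Lemma 1 gives $\beta_{bb'}=\beta_{ab}$.

From now on $\beta=0$ on $H$. If the $\varphi$-values of the skips of a chain add up to $1$, then by Lemma 2 and validity its edges of positive skip are distinct and form a tight set. Their coefficients in $\beta$ therefore add up to $\beta_0$.

**Step 2.** An edge $e$ with skip at least $k$ is the only edge of positive skip in some chain. So $\beta_e=\beta_0$.

Let $1\le\ell<k$, and suppose first that $D\ge5$. Then $\kappa_R,\kappa_{R+1},\kappa_{R+2}\ge D-3\ge k-1$. Use a chain with skips $(\ell,0,k-\ell)$ in these positions and $0$ elsewhere. It gives $\beta_e+\beta_f=\beta_0$ for every edge $e$ between $J_i$ and $J_{i+\ell+1}$ and every edge $f$ between $J_{i+\ell+2}$ and $J_{i+k+3}$. Thus $\beta$ takes a single value $g(i,\ell)$ on the edges between $J_i$ and $J_{i+\ell+1}$. Comparing with the pattern $(\ell,k-\ell,0)$, started one set later, gives

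$$g(i,\ell)=\beta_0-g(i+\ell+2,k-\ell)=g(i+1,\ell).$$

If $D=4$, then $k=2$, $\ell=1$ and $p=7$. Chains with skips $(1,1)$ give $\beta_{ab}+\beta_{bc}=\beta_0$ for all $a\in J_i$, $b\in J_{i+2}$ and $c\in J_{i+4}$. Changing one end at a time shows that $\beta$ takes a single value $g(i)$ between $J_i$ and $J_{i+2}$. Since $g(i)+g(i+2)=\beta_0$ and $p$ is odd, $g$ is constant.

**Step 3.** Let $\psi_\ell$ be the value of $\beta$ on $C_\ell$. Then $\psi_0=0$, and $\psi_\ell=\beta_0$ for $\ell\ge k$. By Lemma 2, each minimal cover with $\varphi$-value $1$ has $\psi$-value $\beta_0$. We apply this to the constraints of $\Phi_k$ that are active at $\varphi$.

- For $0<i<k$, the cover $\{i,k-i\}$ gives $\psi_i+\psi_{k-i}=\beta_0$.
- If $\varphi_i=\varphi_{i+1}$, then $1\le i\le k-2$, because $\varphi_1>0$ and $\varphi_{k-1}<1$. The cover $\{i+1,k-i\}$ gives $\psi_i=\psi_{i+1}$.
- If $\varphi_i+\varphi_j=\varphi_{i+j}$ with $i,j\ge1$ and $i+j<k$, the cover $\{i,j,k-i-j\}$ gives $\psi_i+\psi_j=\psi_{i+j}$.

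So $\psi-\beta_0\varphi$ satisfies the homogeneous form of every active constraint. Since $\varphi$ is a vertex, $\psi=\beta_0\varphi$, and (5) holds. □

## Appendix 3: Facet Proofs for Stretched-Circular-Jump Inequalities

### Proof of Theorem 5

If $p$ is not one of the listed values, then $p>D+2$ and $q(p-1)=q(p)$. Merging two consecutive sets gives a valid inequality with the same right-hand side on a proper subset of $SJ$. So (F1) applies. The case $p=D+2$ is Theorem 3 with $k=1$.

Now let $q\ge2$, with $p=q\omega+3$ for even $D$ and $p=q\omega+5$ for odd $D$. We first construct tight sets. For even $D$, put $M_i=i\omega+1$ and $r_i=R-1$ for $1\le i\le q$. For odd $D$, choose $t\in\{1,\dots,q\}$ and put

$$(M_i,r_i)=\begin{cases}(i\omega+1,\ R-1)&i<t,\\(i\omega+2,\ R)&i=t,\\(i\omega+3,\ R-1)&i>t.\end{cases}$$

Choose integers $0\le\varepsilon_1\le\dots\le\varepsilon_q\le\omega-1$, and nodes $u\in J_0$ and $v_i\in J_{M_i-\varepsilon_i}$. The indices $M_i-\varepsilon_i$ are distinct and lie in $[2,p-2]$. Let $Y=\{uv_1,\dots,uv_q\}$. Take $Z=\{u\}$ for even $D$, and $Z=\{u,v_t\}$ for odd $D$.

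Within depth $R$, the node $u$ reaches the sets indexed by $I_0=[-R,R]$. The node $v_i$ reaches those indexed by $I_i=[M_i-\varepsilon_i-r_i,\,M_i-\varepsilon_i+r_i]$. We have

$$M_1-r_1=R+1,\qquad M_i-r_i=M_{i-1}+r_{i-1}+1,\qquad M_q+r_q-(\omega-1)=p-R-1.$$

So the intervals cover all residues, and $Y$ is tight.

Call each interval $[M_i-\omega+1,M_i]$ a *band*. An edge *belongs* to a band if it joins $J_j$ to $J_{j+o}$ for some $j$ and some $o$ in the band. We show:

- Step 1: $\beta$ is constant on $H$.
- Step 2: $\beta$ is constant on the edges belonging to a band.
- Step 3: $\beta$ is constant on $SJ$.

**Step 1.** Take all $\varepsilon_i=1$. The index $R$ then lies only in $I_0$ and $I_1$, and it is an end point of both. Let $a\in J_{R-1}$, $b\in J_R$ and $c\in J_{R+1}$, and choose $v_1=c$ if $r_1=1$. Deleting $b$ leaves $Z$ a center, with $a$ and $c$ at depth at most $R-1$. Lemma 1 gives $\beta_{ab}=\beta_{bc}$.

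For $b\in J_0\setminus\{u\}$ and $a\in J_{-1}$, Lemma 1 also gives $\beta_{ub}=\beta_{ab}$. Rotating the indices proves the claim, and we assume $\beta=0$ on $H$.

**Step 2.** Fix $i$. Put $\varepsilon_j=0$ for $j<i$, and $\varepsilon_j=\omega-1$ for $j>i$. Then $\varepsilon_i$ is unrestricted in $[0,\omega-1]$, so $\beta_{uv_i}$ is the same for all choices of $v_i$.

Any node can play the role of $u$, and the cyclic order can be reversed. Hence either end of an edge can be moved without changing its coefficient, as long as the index difference stays in the band. A band has at least two elements, so these moves connect all edges belonging to it.

**Step 3.** For odd $D$, the bands $[(i-1)\omega+2,i\omega+1]$ and $[(i-1)\omega+3,i\omega+2]$, $1\le i<q$, form a sequence in which consecutive members intersect. Their union $[2,(q-1)\omega+2]$ contains $[2,\lfloor p/2\rfloor]$, which proves the claim.

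For even $D$ we have $R\ge3$, and the $q$ bands partition $[2,p-2]$. For $i\ge2$, use the choice of Step 2 with $\varepsilon_i=R-1$. The intervals other than $I_i$ then cover every set except the one containing $v_i$. Replace $uv_i$ by $v_{i-1}v_i$. The nodes of that set now have depth at most $3\le R$, so the new edge set is also tight. The new edge has index difference $R$ and belongs to the first band. Hence the $i$-th band and the first band have the same coefficient.

Thus $\beta$ is a multiple of $\alpha$, and (5) holds. □

## Appendix 4: Facet Proofs for Saturated-Jump Inequalities

### Proof of Theorem 6

If $H$ is feasible, (HJ) is not valid. If $H+e$ is not feasible for some $e\in F$, all tight trees avoid $e$, and (F1) applies.

Now let $H$ be saturated, so that every single edge of $F$ is a tight set. We use the following observation.

**(O)** *Let $a,b,c$ be an induced path of $H$, and let $Z$ be a center of $H+ac$. Either $Z=\{a,c\}$, or $Z$ is a node or edge of $H$ whose $H$-distances to $a$ and $c$ are $h$ and $h+2$ in some order. In the second case, the nearer end has depth $h$ in $H+ac$. The other end and all common neighbors of $a$ and $c$ have depth $h+1$.*

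Indeed, if $Z\ne\{a,c\}$, then $Z$ is not a center of $H$, so the new edge shortens some distance from $Z$. The $H$-distances of its ends must therefore differ by at least two. They differ by at most two because of $b$, and the stated depths follow.

We show:

- Step 1: $\beta_{ab}=\beta_{bc}$ for every induced path $a,b,c$.
- Step 2: each edge between twins has the same coefficient as some edge of $H$ between non-twins.
- Step 3: $\beta$ is constant on $H$.

After Step 3 we may assume $\beta=0$ on $H$. Then $\beta_e=\beta_0$ for every $e\in F$, which gives (5).

**Step 1.** Let $Z$ be a center of $H+ac$. By (O) we may assume that $a$ has depth $h$, that $c$ has depth at most $h+1$, and that all their common neighbors have depth $h+1\le R$.

A neighbor of $b$ at depth $h+2$ is adjacent to $a$ or $c$, unless $b$ is a claw center. In that case it is adjacent to a twin of $b$, which has depth $h+1$. So deleting $b$ changes no depth.

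If $c$ has depth at most $R-1$, apply Lemma 1 with $Y=\{ac\}$. Otherwise $d_H(Z,c)=R+1$, and we replace $ac$ by $rc$ for some $r\in Z$. In the graph without $b$, this gives $c$ depth $1$ and increases no depth. Apply Lemma 1 with $Y=\{rc\}$.

**Step 2.** Let $b,b'$ be twins. Since $H$ is connected and not feasible, there is an induced path $b',a,c$. Then $a$ is adjacent to $b$ and is not its twin. We show that $\beta_{bb'}=\beta_{ab}$.

Let $Z$ be a center of $H+b'c$. We may assume $b\notin Z$: otherwise replace $b$ by $b'$, or take $\{b',a\}$ if $Z=\{b,b'\}$. Paths through $b$ can be rerouted through $b'$, so deleting $b$ changes no depth. By (O), the depth of $b'$ is at most that of $a$. If $a$ has depth at most $R-1$, Lemma 1 applies.

Otherwise we are in the second case of (O), with $h=R-1$. One end of $b'c$ has $H$-distance $R+1$ from $Z$. It is the only node whose $H$-distance exceeds $R$, since a path from $Z$ that continues beyond it is too long. This end cannot be $b'$, because $b$ would have the same distance. So it is $c$, and $d_H(Z,b')=R-1$.

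Take $r\in Z$. Then $ra\in F$, and $Z$ is a center of $(H+ra)-b$. Here $a$ has depth $1$, $c$ has depth at most $2$, and $b'$ has depth at most $R-1$. Apply Lemma 1.

**Step 3.** Relate two edges of $H$ if they form an induced path, and consider the classes of the equivalence relation this generates. We use two results of Gallai [6]; see also [9, Chapter 5].

1. The node set $M$ spanned by a class is a *module*: every node outside $M$ is adjacent to all of $M$ or to none of it.
2. At most one class spans all nodes.

An edge between non-twins lies on an induced path with two edges. So the set $M$ spanned by its class contains the nonadjacent ends $u,v$ of such a path. Suppose that $M\ne V$. As $H$ is connected, some node is adjacent to all of $M$. Hence any two nodes of $M$ are within distance $2\le R$. Moreover, each node outside $M$ is equally far from $u$ and from $v$.

Let $Z$ be a center of $H+uv$. By (O), either $Z=\{u,v\}$, or the $H$-distances of $u$ and $v$ from $Z$ differ by two. In the latter case $Z$ meets $M$, so these distances are $0$ and $2$. In both cases we may assume $u\in Z$.

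In $H$, all nodes of $M$ are within distance $R$ of $u$, and so are all outside nodes that are within distance $R$ of $v$. Thus every node is within $H$-distance $R$ of $Z\setminus\{v\}$. This makes $H$ feasible, a contradiction.

So all edges between non-twins lie in a single class. Steps 1 and 2 now show that $\beta$ is constant on $H$. □

### Proof of Theorem 7

The construction uses antipodal graphs, called symmetric even graphs in [8].

Let $\sigma\in\{\pm1\}^{s\times s}$ be a matrix in which no two rows, and no two columns, are equal or opposite. A random sign matrix fails this condition with probability at most $s(s-1)2^{1-s}\le1/2$. So there are at least $2^{s^2-1}$ such matrices.

Let $B_\sigma$ be the bipartite graph on the nodes $a_i^\pm,b_j^\pm$, $1\le i,j\le s$, in which $a_i^\varepsilon b_j^\delta$ is an edge exactly when $\varepsilon\delta=\sigma_{ij}$. Two nodes that differ only in sign have distance $4$ and complementary neighborhoods in the other side. Any other two nodes on the same side have distance $2$. Nodes on different sides have distance $1$ or $3$.

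Let $B$ be the Cartesian product of $B_\sigma$ with a cycle of length $2(D-2)$, and let $d$ be its distance function. For a node $y$, let $y^*$ be obtained by changing the sign and moving to the opposite point of the cycle. Distances add over the two factors, so

$$d(y,z)+d(z,y^*)=D+2\qquad\text{for all }y,z.\tag{6}$$

Fix one color class $U$ of $B$. It has $4s(D-2)$ nodes and does not depend on $\sigma$. Regard the $n$ nodes of $V$ as copies of the nodes of $U$, with at least two copies of each. Let $H_\sigma$ join two nodes when their originals satisfy $d\le2$. This graph is connected, every node has a twin, and the distance between distinct nodes is $\max\{1,d/2\}$. We check that it is saturated, using the same letter for a copy and its original. Every non-edge $uv$ has $d(u,v)\ge4$.

*Even $D$.* For each node $u$, the copies of $u^*\in U$ are at distance $R+1$ in $H_\sigma$, and all other nodes are within distance $R$. So there is no center. For a non-edge $uv$, (6) gives $d(v,u^*)\le2R-2$. Hence $u$ is a center of $H_\sigma+uv$.

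*Odd $D$.* The ends of an edge of $H_\sigma$ have a common neighbor $y$ in $B$. Then $y^*\in U$, and its copies are at distance $R+1$ from both ends in $H_\sigma$. So there is no center. Let $uv$ be a non-edge, and let $z\in U$ satisfy $d(u,z)>2R$. By (6), $d(z,u^*)=1$ and $d(v,u^*)\le2R-1$, so $d(v,z)\le2R$. Hence $uv$ is a center of $H_\sigma+uv$.

By Theorem 6, each $H_\sigma$ gives a facet. Take adjacent cycle nodes $g,g'$ with $(a_i^+,g),(b_j^+,g')\in U$. The copies of these two nodes are adjacent in $H_\sigma$ exactly when $\sigma_{ij}=1$. So different matrices give different graphs. All these graphs share their edges between copies of the same node, so the facets are distinct by (F2). The upper bound holds because there are only $2^m$ sets $F$. □

## Appendix 5: Facet Proofs for the Cutset Variants

### Proof of Theorem 9

*Necessity.* In (b), the merging argument of Appendix 3 applies, using Theorem 8 for validity.

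In (a), every feasible tree on $P$ extends to $V$ by joining all of $S$ to a node of its center. Validity of (1) therefore makes $\varphi$ covering. The necessity argument of Appendix 2, together with Theorem 8, then shows that $\varphi$ is extreme.

It remains to exclude $k=D-2$, that is, $p=2D-1$. Let $T$ be tight, and let $T[P]$ have $t$ components. Then $\alpha(T[P])+t-1=1$, so $t\le2$. If $t=2$, both components use only edges of $C_0$. Let $d_1,d_2$ be their diameters. The path joining them has at least two edges, so $d_1/2+d_2/2+2\le D$. By the labeling in the proof of Theorem 2, the components meet at most $d_1+d_2+2\le2D-2$ sets, which is impossible.

So all tight trees satisfy $x(E(P))=|P|-1$. This equation is not of the form (5). Comparing $C_0$ with $C_k$ would force $\mu=0$, but its coefficients are not constant on $E$.

*Sufficiency.* In both cases $\alpha x\ge\alpha_0$ defines a facet of the polytope on $P$, and $\alpha_0$ is a positive integer. We show:

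- Step 1: $\beta$ is constant on $E\setminus E(P)$.
- Step 2: we may assume $\beta=0$ on $E(P)$.
- Step 3: the remaining constant is zero.

**Step 1.** By Appendices 2 and 3, each $u\in P$ lies in the center of a tight tree on $P$ in which all its $C_0$-neighbors have depth at most $1$. Join all of $S$ to $u$. This gives a tight tree on $V$. Any $s\in S$ can be moved to a $C_0$-neighbor $u'$ of $u$, or to another node $s'\in S$. Hence $\beta_{su}=\beta_{su'}$ and $\beta_{su}=\beta_{ss'}$. The claim follows because $(P,C_0)$ is connected.

**Step 2.** Every tight tree on $P$ extends to a tight tree on $V$ by adding $|S|$ edges outside $E(P)$. By Step 1, the restriction of $\beta$ to $E(P)$ therefore has the same value on all tight trees on $P$. So it is a linear combination of $\alpha$ and $\mathbf 1$. Subtract the corresponding combination of $x(E)=n-1$ and the equality form of (1). Now $\beta=0$ on $E(P)$, $\beta$ equals a constant $\gamma$ elsewhere, and $\beta_0=\gamma|S|$.

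**Step 3.** Fix $s\in S$. To $C_0$ add edges from $s$ to all other nodes of $S$ and to $\alpha_0+1$ nodes of $P$. Take $Z=\{s\}$ for even $D$. For odd $D$, let $Z$ be one of the added edges from $s$ to $P$.

Within depth $R$, each chosen node of $P$ reaches $\omega$ consecutive sets, or $\omega+2$ if it lies in $Z$. The total is $(\alpha_0+1)\omega$ for even $D$, and $(\alpha_0+1)\omega+2$ for odd $D$. If $\alpha_0=1$, this total is $2D-2$, which is at least $p$ because $k\le D-3$. If $\alpha_0=q\ge2$, it is at least $p$ because $\omega\ge3$. So the nodes can be chosen to make the graph feasible.

By validity, a feasible tree in this graph uses all $\alpha_0+|S|$ added edges, and it is tight. Hence $\gamma(\alpha_0+|S|)=\gamma|S|$, so $\gamma=0$ and (5) holds. □
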